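# Necessary and Sufficient Conditions for $L_1$-Convergence of Kernel Regression Estimators with Data-Dependent Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $J_n(h)$ be the $L_1$ error of the kernel regression estimator with window $h$, computed from $n$ independent copies of $(X,Y)\in R^d\times R$. For each single distribution with $E|Y|<\infty$, we determine all sequences of windows $H_n$, depending on the data in any way, for which $J_n(H_n)\to0$ in probability. The kernels covered include the uniform, Epanechnikov and Gaussian ones, and a larger class is allowed for nonrandom windows. For the three kernels named, suppose that $X$ has a density with connected support, the regression function is nonconstant, and $Y$ is not a function of $X$. The criterion then reduces to $H_n\to0$ and $nH_n^d\to\infty$ in probability. When $d\ge2$, evenness of the kernel is essential: every kernel of our class that is not even almost everywhere estimates some nonconstant regression function consistently with a fixed window, under a smooth positive design density.

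## § 1. Introduction and Results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$, with $E|Y|<\infty$. Write $F$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. The estimator of Nadaraya [1] and Watson [2] is

$$m_n(x,h)=\sum_{i=1}^nW_{ni}(x,h)Y_i,\qquad W_{ni}(x,h)=\frac{K((X_i-x)/h)}{\sum_{j=1}^nK((X_j-x)/h)},\tag{1.1}$$

where $0/0=0$. Its $L_1$ error is

$$J_n(h)=\int|m_n(x,h)-m(x)|\,dF(x).\tag{1.2}$$

Suppose that, for some positive constants,

$$C_1I(\|u\|\le\beta)\le K(u)\le C_2I(\|u\|\le\beta).\tag{1.3}$$

It is classical [3, 4] that $EJ_n(h_n)\to0$ for nonrandom windows satisfying

$$h_n\to0\tag{1.4}$$

and

$$nh_n^d\to\infty.\tag{1.5}$$

Devroye and Krzyżak [5] showed, for regular kernels, that (1.4) and (1.5) are equivalent to convergence for *all* distributions with bounded $Y$. In density estimation, convergence at a *single* density already forces both conditions (Devroye [6]).

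Sun [7] studied the single-distribution question for regression, assuming (1.3), a density for $X$, and $E|Y|\log^+|Y|<\infty$. Theorem 1 of [7] derives (1.5) from convergence and (1.4). Theorem 2 of [7] derives (1.4) when, in addition, the density is bounded, $K$ is continuous near $0$, and $Em_n(\cdot,r)\ne m$ in $L_1(F)$ for every $r>0$.

Both statements need a correction. The first fails for $Y\equiv0$. The second fails for $Y\equiv1$, normal $X$ and the uniform kernel, since then $Em_n(x,r)<1$ for all $n,r,x$, while $J_n(1)\to0$. Corrected forms are contained in Theorems 1, 2(a) and 3(c) below.

For data-dependent windows, Devroye and Penrod [8] gave sufficient conditions in density estimation. In regression, particular selectors are known to be consistent [9]. There are also sup-norm results that hold uniformly over ranges of windows, under regularity assumptions and with $nh^d/\log n\to\infty$ [10]. We know of no earlier criterion that is necessary and sufficient at a given distribution for an arbitrary data-dependent window. We give one here, with no assumption on the distribution beyond $E|Y|<\infty$.

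Fix any norm on $R^d$, and let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. Throughout, $K:R^d\to[0,\infty)$ is a Borel function, positive at some point other than $0$, and there are $C_0,\gamma>0$ such that

$$K(v)\le C_0e^{-\gamma(\|v\|-\|u\|)}K(u)\quad\text{whenever }\|u\|\le\|v\|.\tag{1.6}$$

Such a kernel either has bounded support or is positive everywhere. Condition (1.3) implies (1.6).

For random windows we ask in addition that

$$K(u)=k(\|u\|)\,[q_1(u)-q_2(u)].\tag{1.7}$$

Here $k$ is nonincreasing, log-concave, positive near $0$, and tends to $0$ at infinity. The functions $q_1,q_2\ge0$ are bounded, Borel and nonincreasing along every ray from the origin, with $\inf(q_1-q_2)>0$. Since $k(s+t)k(0)\le k(s)k(t)$, condition (1.7) implies (1.6). The choice $q_1=1$, $q_2=0$ covers the uniform, triangular, Epanechnikov, biweight, Gaussian and Laplace kernels.

Our criterion involves two nonrandom functions of $h$. The first is

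$$B(h)=\int|b_h|\,dF,\qquad b_h(x)=\int K\Big(\frac{y-x}{h}\Big)[m(y)-m(x)]\,dF(y).\tag{1.8}$$

For the second, put $\sigma(x)=E(|Y-m(X)|\,|\,X=x)$ and $\lambda(x)=nF(S_{x,h})$, and define

$$V_n(h)=\int v\,dF,\qquad v=\begin{cases}\dfrac{|m|}{1+\lambda}+\dfrac{\sigma\lambda}{(1+\lambda)^2},&\text{if $K$ has bounded support},\\[3mm]\dfrac{\sigma}{1+\lambda},&\text{if $K>0$ everywhere}.\end{cases}\tag{1.9}$$

**Theorem 1.** *Let $E|Y|<\infty$, let $F$ be arbitrary, and let $K$ satisfy (1.6). Let $H_n$ be positive random variables, which may depend on the sample in any way. Assume that either the $H_n$ are nonrandom or $K$ satisfies (1.7). Then $J_n(H_n)\to0$ in probability if and only if both*

$$V_n(H_n)\to0\quad\text{in probability}\tag{1.10}$$

*and*

$$B(H_n)\to0\quad\text{in probability}.\tag{1.11}$$

The next two theorems relate these conditions to (1.5) and (1.4).

**Theorem 2.** *In the setting of Theorem 1, suppose that $F$ has a density.*

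(a) *If $K$ has bounded support and $E|m(X)|>0$, or if $K>0$ everywhere and $E\sigma(X)>0$, then (1.10) is equivalent to $nH_n^d\to\infty$ in probability.*

(b) *If $K$ has bounded support, $E|m(X)|=0$ and $E\sigma(X)>0$, then (1.10) is equivalent to $\min\{nH_n^d,(nH_n^d)^{-1}\}\to0$ in probability.*

*In the remaining cases $V_n\equiv0$.*

**Theorem 3.** *In the setting of Theorem 1, suppose that $m$ is not $F$-a.e. constant. Then (1.11) is equivalent to $H_n\to0$ in probability in each of the following cases:*

(a) *$K$ is even and the support of $F$ is connected;*

(b) *the support of $F$ is bounded and connected;*

(c) *$F$ has a density, $K$ is continuous at $0$, and $B(r)>0$ for every $r>0$.*

*If $K>0$ everywhere, connectedness can be omitted in (a) and (b). If $F$ has a density, evenness Lebesgue-a.e. suffices in (a).*

Theorems 1, 2(a) and 3(a) give the following.

**Corollary.** *Let $K$ be even and satisfy (1.7). Suppose that $E|Y|<\infty$, $X$ has a density with connected support, and $m$ is not $F$-a.e. constant. If $K>0$ everywhere, suppose also that $P(Y\ne m(X))>0$. Then, for arbitrary data-dependent windows, $J_n(H_n)\to0$ in probability if and only if $H_n\to0$ and $nH_n^d\to\infty$ in probability.*

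For $d\ge2$, the evenness assumption in Theorem 3(a) cannot be removed for any kernel.

**Theorem 4.** *Let $d\ge2$, let $K$ satisfy (1.6), and suppose that $K(u)\ne K(-u)$ on a set of positive Lebesgue measure. Then there is a distribution for which $X$ has a bounded, everywhere positive $C^\infty$ density, $Y\in\{0,1\}$, $m$ is not a.e. constant, and $J_n(1)\to0$ in probability.*

We do not classify the non-even kernels for $d=1$, although Theorems 1–3 apply there.

**Remark.** Condition (1.6) cannot be replaced by a bound on the size of the tails. Let $X$ be uniform on $[0,1]$ and let $Y$ be bounded. Put $t_0=0$ and $t_j=(j!)^2$ for $j\ge1$. Let $K(u)=a_j$ for $t_{j-1}\le|u|<t_j$, where $0<a_{j+1}\le a_j/j^2$ and the $a_j$ may decrease as fast as we please. Take $h_n=n^{-1/2}/t_n$. With probability tending to one, no $X_i$ is within $n^{-5/2}$ of $X$, and the observations farther than $n^{-1/2}$ from $X$ have total weight at most $1/n$. So $m_n(X,h_n)$ differs by $o_P(1)$ from the uniform-kernel estimator with window $n^{-1/2}$. Hence $EJ_n(h_n)\to0$, although $nh_n\to0$.

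The proofs borrow Stone's cone argument and his use of the largest weight [11], the covering argument of [3, 4], and the Efron–Stein inequality [12]. Theorems 3 and 4 use standard tools for harmonic functions of Markov chains: the energy identity, the maximum principle and a Lyapunov function.

Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$ or $h$. We write $W_i=W_{ni}(x,h)$, $w=\max_iW_i$, $D(x)=\min_{i\le n}\|X_i-x\|$ and $e_n(h)=EJ_n(h)$, and we take $n\ge2$. Expectations of suprema over $h$ may be read as outer expectations.

## § 2. Proofs of the Theorems

By (1.6), there is $\rho>0$ with

$$cI(\|u\|\le\rho)\le K(u)\le Ce^{-\gamma\|u\|}.\tag{2.1}$$

If $K>0$ everywhere, any $\rho$ will do. Otherwise we fix $R\ge\rho$ such that $K=0$ outside $S_{0,R}$.

Cover the unit sphere by finitely many closed subsets of diameter at most $1/4$. For each $z$, they generate finitely many closed cones with apex $z$ that cover $R^d$. Let $x,y$ lie in the same cone, with $s=\|x-z\|$ and $t=\|y-z\|$. Then $\|x-y\|\le|s-t|+\min(s,t)/4$. It follows that

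$$\|x-y\|\le\max(s,t),\qquad\text{and}\qquad\|x-y\|\le s-t/6\ \text{ if }t\le3s/2.\tag{2.2}$$

The first lemma bounds the influence of one observation for all windows at once. Let $\Pi_i=\{x:\|x-X_i\|<\|x-X_j\|\text{ for all }j\le n,\ j\ne i\}$.

**Lemma 1.** *There are random variables $\Lambda_1,\dots,\Lambda_n$ such that $E(\Lambda_i^2|X_i,Y_i)\le C/n^2$ and*

$$F(\Pi_i)+\int W_{ni}(x,h)\,dF(x)\le\Lambda_i\quad\text{for all }h>0.$$

*Consequently, for every integrable $g(X,Y)$,*

$$E\sup_{h>0}\int\sum_iW_i|g(X_i,Y_i)|\,dF\le CE|g(X,Y)|.\tag{2.3}$$

*Proof.* Take $i=n$, condition on $(X_n,Y_n)$, and put $z=X_n$. Fix a cone $\Gamma$ with apex $z$. Let $N(A)$ count the points $X_1,\dots,X_{n-1}$ in $A$, and set

$$A_t=\Gamma\cap S_{z,t},\qquad M_\Gamma=\sup_{t\ge0}\frac{F(A_t)}{1+N(A_t)}.$$

The process $N(A_t)$ has the same law as $\#\{j<n:\zeta_j\le F(A_t)\}$, where the $\zeta_j$ are independent and uniform on $[0,1]$. Hence $M_\Gamma$ is stochastically at most $\max_{j\le n}\zeta_{(j)}/j$, where $\zeta_{(j)}$ are the order statistics and $\zeta_{(n)}=1$. These ratios are the successive averages of $n$ exchangeable spacings, so they form a reverse martingale. Doob's inequality gives

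$$EM_\Gamma^2\le4E\zeta_{(1)}^2\le8/n^2.$$

If $x\in\Pi_n\cap\Gamma$, then $N(A_{\|x-z\|})=0$ by (2.2). Thus $F(\Pi_n\cap\Gamma)\le M_\Gamma$.

Now fix $h$ and put $t_l=(3/2)^l\rho h$. Split $\Gamma$ into $\Gamma_0=A_{t_0}$ and $\Gamma_l=A_{t_l}\setminus A_{t_{l-1}}$, $l\ge1$. Let $n_l=N(\Gamma_l)$ and $G_l=1+\sum_{p=0}^l2^pn_p$. We claim that

$$W_{nn}(x,h)\le C/G_l\quad\text{for }x\in\Gamma_l.\tag{2.4}$$

If $x,X_j\in\Gamma_0$, then $\|X_j-x\|\le\rho h$, so the case $l=0$ follows from (2.1). Let $l\ge1$, $x\in\Gamma_l$, and $X_j\in\Gamma_p$ with $p\le l$. Then $\|X_j-z\|\le\frac32\|x-z\|$, and (2.2) and (1.6) give

$$K\Big(\frac{X_j-x}h\Big)\ge C_0^{-1}e^{\gamma\|X_j-z\|/(6h)}K\Big(\frac{z-x}h\Big)\ge c\,2^pK\Big(\frac{z-x}h\Big).$$

This proves (2.4).

We have $\sum_{p\le l}F(\Gamma_p)\le M_\Gamma(1+\sum_{p\le l}n_p)$ for every $l$, and $1/G_l$ is nonincreasing. Summation by parts yields

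$$\sum_{l\ge0}\frac{F(\Gamma_l)}{G_l}\le M_\Gamma\Big(\frac{1+n_0}{G_0}+\sum_{l\ge1}\frac{n_l}{G_l}\Big)\le M_\Gamma\Big(1+\sum_{l\ge1}2^{-l}\Big)=2M_\Gamma.$$

Since $M_\Gamma$ does not depend on $h$, we may take $\Lambda_n=C\sum_\Gamma M_\Gamma$. Finally, the supremum in (2.3) is at most $\sum_i\Lambda_i|g(X_i,Y_i)|$. ∎

**Lemma 2.** *If $h=h_n\to0$ and $g\in L_1(F)$, then*

$$E\int\sum_iW_i|g(X_i)-g(x)|\,dF(x)\to0.$$

*Proof.* By (2.3), it is enough to consider continuous $g$ with compact support. For such $g$ it suffices to show that, for each $a>0$, the weight outside $S_{x,a}$ is negligible. Let $N$ be the number of observations in $S_{x,a/2}$. When $N>0$, (1.6) gives

$$\sum_iW_iI(\|X_i-x\|>a)\le C_0e^{-\gamma a/(2h)}\,n/N.$$

For $x$ in the support of $F$, we have $N/n\to F(S_{x,a/2})>0$ a.s. The left side is at most $1$, so dominated convergence applies. ∎

Next we express $V_n$ through the largest weight. Put

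$$U_n(h)=\int u\,dF,\qquad u(x)=\sigma(x)Ew(x)+|m(x)|P(w(x)=0).$$

**Lemma 3.** *For every nonrandom sequence $h_n$, $U_n(h_n)\to0$ if and only if $V_n(h_n)\to0$.*

*Proof.* Both $u$ and $v$ are bounded by the integrable function $|m|+\sigma$. Let

$$\omega(\delta)=\sup\Big\{\int_A(|m|+\sigma)\,dF:F(A)\le\delta\Big\},$$

so that $\omega(\delta)\to0$ as $\delta\to0$.

For $a,b>0$, partition $S_{y,ah}$ into at most $C(1+a/b)^d$ sets of diameter at most $bh$. By Fubini's theorem,

$$\int\frac{F(S_{x,ah})}{F(S_{x,bh})}\,dF(x)=\int\!\!\int_{S_{y,ah}}\frac{dF(x)}{F(S_{x,bh})}\,dF(y)\le C(1+a/b)^d.$$

Write $\lambda_a(x)=nF(S_{x,ah})$ and let $T\ge1$. By Markov's inequality there is a set $G$, with $F(G^c)\le C/T$, on which $\lambda_\rho\ge\lambda/T$ and, if $K$ has bounded support, $\lambda_R\le T\lambda$.

Let $N$ be the number of observations in $S_{x,\rho h}$. By (2.1), $w+I(w=0)\le C/(1+N)$. For $x\in G$,

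$$E\frac1{1+N}\le\min(1,1/\lambda_\rho)\le\frac{2T}{1+\lambda}.$$

If $K$ has bounded support, we also have $Ew\le\lambda_R\le T\lambda$ on $G$. If $K>0$, then $w$ never vanishes. In both cases $u\le CTv$ on $G$. Hence $U_n\le CTV_n+\omega(C/T)$, which proves one implication.

For the other, we show that if $L,T\ge1$ and $n\ge2TL$, then

$$V_n\le Te^{2TL}U_n+\omega(CL/T)+\omega(1)/L.\tag{2.5}$$

Letting $n$, then $T$, then $L$ tend to infinity will finish the proof. The set $\{\lambda>L\}$ contributes at most $\omega(1)/L$ to $V_n$, so consider $\{\lambda\le L\}$.

Suppose that $K$ has bounded support. On $G\cap\{\lambda\le L\}$ we have $\lambda_R/n\le1/2$, and

$$P(w=0)\ge(1-\lambda_R/n)^n\ge e^{-2TL},$$

$$P(w=1)\ge\lambda_\rho(1-\lambda_R/n)^{n-1}\ge\lambda e^{-2TL}/T.$$

Thus $v\le|m|+\sigma\lambda\le Te^{2TL}u$ on this set, and (2.5) follows.

Suppose now that $K>0$. For integers $t\ge1$, let $N_t(x)=\#\{j\le n:\|X_j-x\|<D(x)+th\}$. Comparing each kernel value with that of a nearest observation, we get from (1.6)

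$$1/w(x)\le C_0\sum_{t\ge1}e^{-\gamma(t-1)}N_t(x).\tag{2.6}$$

We claim that

$$\int_{\{\lambda\le L\}}EN_t\,dF=n\,EF\{x:\lambda(x)\le L,\ \|X_n-x\|<D(x)+th\}\le CLt^d.\tag{2.7}$$

Condition on $X_n=z$. The ball $S_{z,6th}$ is covered by $Ct^d$ sets of diameter at most $h$. Any of these sets that meets $\{\lambda\le L\}$ has measure at most $L/n$. So this ball contributes at most $CLt^d$ to (2.7).

For a cone $\Gamma$ with apex $z$, let $\Gamma'=\Gamma\setminus S_{z,6th}$. For $x\in\Gamma'$, let $p(x)$ be the $F$-measure of $\{y\in\Gamma':\|y-z\|\le\|x-z\|\}$. If this set contains an observation, then $D(x)\le\|x-z\|-th$ by (2.2), and $x$ is not counted in (2.7). Since $F\{x\in\Gamma':p(x)\le s\}\le s$, the contribution of $\Gamma'$ is at most

$$n\int_{\Gamma'}(1-p)^{n-1}dF\le n\int_0^1(1-s)^{n-1}ds=1.$$

This proves (2.7).

By (2.6) and (2.7), $\int_{\{\lambda\le L\}}E(1/w)\,dF\le CL$. Hence $E(1/w)\le T$ on $\{\lambda\le L\}$, apart from a set of measure at most $CL/T$. Where this holds, Jensen's inequality gives $Ew\ge1/T$, so $v\le\sigma\le Tu$. Again (2.5) follows. ∎

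The next lemma allows us to pass to random windows. Its point is that $J_n$ is a difference of two monotone processes whose range is only logarithmic in $n$.

**Lemma 4.** *If $K$ satisfies (1.7) and $E|Y|<\infty$, then*

$$E\sup_{h>0}|J_n(h)-e_n(h)|\to0.$$

*Proof.* By (2.3), replacing $Y$ by $YI(|Y|\le a)$ changes the left side by at most $CE|Y|I(|Y|>a)$. After rescaling, we may therefore assume $|Y|\le1$.

Put

$$r_i=\frac{k(\|X_i-x\|/h)}{k(D(x)/h)}\in[0,1],$$

$$\alpha_i=(q_1-q_2)\Big(\frac{X_i-x}h\Big),\qquad\tau_i=(q_1+q_2)\Big(\frac{X_i-x}h\Big).$$

Then $W_i=r_i\alpha_i/\sum_jr_j\alpha_j$ and $c\le\alpha_i\le\tau_i\le C$. Either all the $r_i$ vanish or one of them equals $1$.

Each $r_i$ is nondecreasing in $h$. Indeed, where $r_i>0$, the number $-\log r_i$ is the increment of the convex nondecreasing function $-\log k$ over $[D(x)/h,\|X_i-x\|/h]$. This interval shortens and moves to the left as $h$ grows.

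Let $\Delta$ denote the increment from $h$ to some $h'>h$. We have $|\Delta\alpha_i|\le\Delta\tau_i$, and hence $|\Delta(r_i\alpha_i)|\le\Delta(r_i\tau_i)$. Set

$$\Phi(x,h)=\sum_ir_i\tau_i,\qquad\Psi(h)=\int\log(1+\Phi(x,h))\,dF(x).$$

Unless all weights vanish at $h'$, and so also at $h$, we have $\sum_jr_j\alpha_j\ge c(1+\Phi)$ at $h'$. Therefore

$$\sum_i|\Delta W_i|\le\frac{2\sum_i|\Delta(r_i\alpha_i)|}{\sum_j(r_j\alpha_j)(h')}\le\frac{C\,\Delta\Phi}{1+\Phi(x,h')}\le C\,\Delta\log(1+\Phi).$$

Integration gives $|\Delta J_n|\le C_*\Delta\Psi$ for a constant $C_*$. Thus $C_*\Psi$ and $J_n+C_*\Psi$ are both nondecreasing in $h$, with values in $[0,C\log n]$.

Now fix $h$, and let the superscript $(i)$ indicate deletion of the $i$th observation. Since $m_n=W_iY_i+(1-W_i)m_n^{(i)}$, Lemma 1 gives $|J_n-J_n^{(i)}|\le2\Lambda_i$. For $x\notin\Pi_i$, deletion leaves $D(x)$ unchanged, so

$$0\le\log(1+\Phi)-\log(1+\Phi^{(i)})\le\frac{r_i\tau_i}{1+\Phi^{(i)}}\le CW_i.$$

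For $x\in\Pi_i$, the same difference is at most $C\log n$ in absolute value. Hence $|\Psi-\Psi^{(i)}|\le C\Lambda_i\log n$.

The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})^2$ for square integrable functions of independent observations, where $Z^{(i)}$ does not involve the $i$th one. If $A$ is either of our two monotone processes, it follows that

$$\sup_h\operatorname{Var}A(h)\le C(\log n)^2/n.$$

For $\delta>0$, partition $(0,\infty)$ into the intervals $I_j=\{h:j\delta\le EA(h)<(j+1)\delta\}$. At most $1+C\delta^{-1}\log n$ of them are nonempty. Let $A_j^-$ and $A_j^+$ be the infimum and supremum of $A$ on a nonempty $I_j$. They are bounded limits of $A(h)$ along nonrandom sequences in $I_j$. So they obey the same variance bound, and their means lie in $[j\delta,(j+1)\delta]$. Consequently

$$E\sup_h|A(h)-EA(h)|\le\delta+E\max_{j,\pm}|A_j^\pm-EA_j^\pm|\le\delta+C\Big(1+\frac{\log n}\delta\Big)^{1/2}\frac{\log n}{\sqrt n}.$$

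Let $n\to\infty$ and then $\delta\to0$. ∎

We shall use the following *transfer principle*. Let $a_n,a_n'$ be nonnegative Borel functions on $(0,\infty)$. Suppose that, along every subsequence of the integers and for all nonrandom $h_n$, $a_n(h_n)\to0$ implies $a_n'(h_n)\to0$. Arguing by contradiction, for each $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that $n\ge n_0$ and $a_n(h)<\delta$ imply $a_n'(h)<\varepsilon$. Hence $a_n(H_n)\to0$ in probability implies $a_n'(H_n)\to0$ in probability. All our arguments for nonrandom windows, including Lemmas 2 and 3, are valid along subsequences.

*Proof of Theorem 1.* Let $h_n$ be nonrandom. By (2.3), $m_n(X,h_n)$ is the sum of a variable bounded by $a$ and a variable of $L_1$ norm at most $CE|Y|I(|Y|>a)$. So this sequence is uniformly integrable. Moreover,

$$E\min\{1,|m_n(X,h_n)-m(X)|\}\le E\min\{1,J_n(h_n)\}\le e_n(h_n).$$

Thus $e_n(h_n)\to0$ is equivalent both to $J_n(h_n)\to0$ in probability and to $m_n(X,h_n)\to m(X)$ in probability. We prove that

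$$e_n(h_n)\to0\iff B(h_n)+V_n(h_n)\to0.\tag{2.8}$$

By passing to subsequences, it is enough to treat two cases.

*Case 1: $h_n\to0$.* Dominated convergence gives

$$B(h_n)\le\iint K((y-x)/h_n)|m(y)-m(x)|\,dF(x)dF(y)\to0.$$

By Lemma 3, we must show that $e_n\to0$ if and only if $U_n\to0$.

Put $\varepsilon_i=Y_i-m(X_i)$ and $Z=\sum_iW_i\varepsilon_i$. Then

$$m_n(x,h_n)-m(x)=Z-m(x)I(w=0)+\sum_iW_i[m(X_i)-m(x)].$$

Since $Z=0$ when $w=0$, Lemma 2 yields

$$e_n=\int E|Z|\,dF+\int|m|P(w=0)\,dF+o(1).\tag{2.9}$$

Given $X_1,\dots,X_n$, the $\varepsilon_i$ are independent and centered. By Jensen's inequality,

$$E(|Z|\,|\,X_1,\dots,X_n)\ge\max_iW_i\sigma(X_i)\ge w\sigma(x)-\sum_iW_i|\sigma(X_i)-\sigma(x)|.$$

Lemma 2 and (2.9) now give $e_n\ge U_n-o(1)$.

For the converse, let $\varepsilon_i'$ be $\varepsilon_iI(|\varepsilon_i|\le a)$ minus its conditional mean given $X_i$. Its conditional variance is at most $a\sigma(X_i)$. Also

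$$\sum_iW_i^2\sigma(X_i)\le w\sigma(x)+\sum_iW_i|\sigma(X_i)-\sigma(x)|.$$

Apply the Cauchy–Schwarz inequality and Lemma 2 to $\sum_iW_i\varepsilon_i'$, and apply (2.3) to the remainder. This gives

$$\int E|Z|\,dF\le(aU_n+o(1))^{1/2}+CE|\varepsilon_1|I(|\varepsilon_1|>a).$$

Since $a$ is arbitrary, (2.9) shows that $U_n\to0$ implies $e_n\to0$.

*Case 2: $h_n\ge\eta>0$.* Now $\lambda(x)\to\infty$ on the support of $F$, so $V_n(h_n)\to0$. For $x$ in the support, $\kappa_n(x)=EK((X-x)/h_n)$ satisfies

$$0<cF(S_{x,\rho\eta})\le\kappa_n(x)\le C.$$

The variables $K((X_i-x)/h_n)(Y_i-m(x))$ have mean $b_{h_n}(x)$ and are dominated by $C|Y_i-m(x)|$. Apply the weak law of large numbers for uniformly integrable arrays to these variables and to the denominator of (1.1). We obtain

$$m_n(x,h_n)-m(x)-b_{h_n}(x)/\kappa_n(x)\to0\quad\text{in probability}.$$

Hence $e_n(h_n)\to0$ if and only if $b_{h_n}\to0$ in $F$-measure. Since $|b_h|\le C(E|Y|+|m|)$, this is equivalent to $B(h_n)\to0$.

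This proves (2.8), and with it the theorem for nonrandom windows. Under (1.7), Lemma 4 gives $J_n(H_n)-e_n(H_n)\to0$ in probability for arbitrary $H_n$. The transfer principle, applied to both directions of (2.8), completes the proof. ∎

*Proof of Theorem 2.* By the transfer principle we may take $h_n$ nonrandom and pass to subsequences. If $\inf h_n>0$, then both $V_n(h_n)\to0$ and $nh_n^d\to\infty$.

Otherwise assume $h_n\to0$ and $nh_n^d\to\theta\in[0,\infty]$. Let $f$ be the density of $F$ and $c_d$ the volume of $S_{0,1}$. For $F$-a.e. $x$ we have $0<f(x)<\infty$ and, by Lebesgue's differentiation theorem, $\lambda(x)\to c_d\theta f(x)$. By dominated convergence, $V_n(h_n)$ tends to the integral (1.9) with $c_d\theta f$ in place of $\lambda$, where $v=0$ if $\theta=\infty$.

In case (a), this limit vanishes exactly when $\theta=\infty$. In case (b), it vanishes exactly when $\theta\in\{0,\infty\}$. The last assertion is immediate from (1.9). ∎

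*Proof of Theorem 3.* Again it suffices to consider nonrandom windows. We have seen that $h_n\to0$ implies $B(h_n)\to0$. Suppose that $B(h_n)\to0$ along a sequence with $h_n\ge\eta>0$. We derive a contradiction in each case. Put $r=\rho\eta$ and $K_n(x,y)=K((y-x)/h_n)$, so that $K_n(x,y)\ge c$ for $\|x-y\|\le r$.

(a) The function $K_n$ is symmetric $F\times F$-a.e. This remains true if $F$ has a density and $K$ is only a.e. even. With $\varphi=\arctan m$,

$$\iint K_n(x,y)[m(y)-m(x)][\varphi(y)-\varphi(x)]\,dF(x)dF(y)=-2\int\varphi\,b_{h_n}dF\le\pi B(h_n).$$

The integrand on the left is nonnegative. Hence $m(x)=m(y)$ for almost all pairs with $\|x-y\|\le r$.

So $m$ is a.e. constant on every open ball of radius $r/2$ centered in the support. The constants agree when the centers are less than $r/2$ apart. By connectedness $m$ is a.e. constant, a contradiction.

(b) Along a subsequence, $K_n$ has a weak-star limit $\kappa$ in $L_\infty(F\times F)$. It satisfies $0\le\kappa\le C$, and $\kappa\ge c$ a.e. on $\{\|x-y\|\le r\}$. Testing against $g(x)[m(y)-m(x)]$ with $g$ bounded shows that

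$$\int\kappa(x,y)[m(y)-m(x)]\,dF(y)=0\quad\text{for $F$-a.e. }x.$$

By compactness, $F(S_{x,r})$ is bounded away from zero on the support. The last identity therefore shows that $m$ is essentially bounded. With $s=\operatorname{ess\,sup}m$, it also gives

$$c\int_{S_{x,r}}(s-m)\,dF\le C(s-m(x))\quad\text{for $F$-a.e. }x.\tag{2.10}$$

Let $\Omega$ be the set of support points having a neighborhood on which $m=s$ a.e. Choose a convergent sequence of support points satisfying (2.10) along which $m\to s$. Then $m=s$ a.e. within distance $r/2$ of its limit, so $\Omega$ is nonempty.

If $x\in\Omega$, there are points arbitrarily near $x$ at which (2.10) holds with right side zero. Thus every support point within $r/2$ of $x$ lies in $\Omega$. By connectedness $\Omega$ is the whole support, and $m$ is a.e. constant, a contradiction.

If $K>0$ everywhere, $r$ may be taken arbitrarily large in (a) and (b), so connectedness is not needed.

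(c) The map $h\mapsto K(\cdot/h)$ is continuous into $L_1(R^d)$, and $X_1-X$ has a density. Hence $K((X_1-X)/h)$ is continuous in probability, and $B$ is continuous on $(0,\infty)$ by dominated convergence. As $h\to\infty$, $B(h)\to K(0)E|m(X)-EY|>0$. Therefore $\inf_{h\ge\eta}B(h)>0$, a contradiction. ∎

For the last theorem we need two directions in which a non-even kernel produces a drift.

**Lemma 5.** *Under the assumptions of Theorem 4, there are linearly independent $u_1,u_2\in R^d$ such that, for $s=1,2$, we have $\sum_{l\in\mathbb Z}lK(lu_s)>0$ and every $lu_s$ with $l\ne0$ is a Lebesgue point of $K$.*

*Proof.* For $u\ne0$, let

$$\psi(u)=\sum_{l\ge1}l[K(lu)-K(-lu)].$$

Let $\mu$ be the Möbius function. Absolute convergence, which follows from (2.1), justifies the inversion

$$K(u)-K(-u)=\sum_{l\ge1}\mu(l)\,l\,\psi(lu).$$

So $\psi$ does not vanish a.e. Since $\psi$ is odd, $\{\psi>0\}$ has positive measure. The Lebesgue point condition holds for a.e. $u$. As $d\ge2$, a set of positive measure contains two linearly independent vectors. ∎

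*Proof of Theorem 4.* We construct a design for which smoothing with window $1$ is the transition operator of a Markov chain with two escape routes to infinity. The probability of taking the first route will be the regression function.

Let $\phi$ be a $C^\infty$ probability density supported in $S_{0,1}$, and let $\phi_\varepsilon=\varepsilon^{-d}\phi(\cdot/\varepsilon)$. For $\|y\|\le\varepsilon\le1$, put

$$\kappa_l^s(y)=\int K(lu_s+t-y)\phi_\varepsilon(t)\,dt.$$

By (2.1), $\kappa_l^s(y)\le Ce^{-c|l|}$, uniformly in $\varepsilon$ and $y$. For $l\ne0$, the Lebesgue point property gives $\sup_{\|y\|\le\varepsilon}|\kappa_l^s(y)-K(lu_s)|\to0$ as $\varepsilon\to0$. By Lemma 5 we can fix $\varepsilon<\min(1,\|u_1\|/2,\|u_2\|/2)$ and $\delta>0$ such that

$$\sum_{l\in\mathbb Z}l\,\kappa_l^s(y)\ge\delta\qquad(\|y\|\le\varepsilon,\ s=1,2).\tag{2.11}$$

With $|\cdot|$ the Euclidean norm, let $X$ have density proportional to

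$$f_0(x)=e^{-|x|^2}+\sum_{s=1}^2\sum_{j\ge1}j^{-2}\phi_\varepsilon(x-ju_s).$$

This function is integrable, bounded, positive and smooth. Let $(\xi_p)_{p\ge0}$ be the Markov chain with transition operator

$$Qg(x)=\frac{\int K(t-x)g(t)f_0(t)\,dt}{\int K(t-x)f_0(t)\,dt}.$$

For an integer $j_0\ge1$ to be chosen, let $T_s=\bigcup_{j>j_0}S_{ju_s,\varepsilon}$. Define $g_s=1/j$ on $S_{ju_s,\varepsilon}$ for $j>j_0$, and $g_s=1/j_0$ outside $T_s$. Then $0<g_s\le1$, and $g_s\le1/j$ on $S_{ju_s,\varepsilon}$ for every $j\ge1$.

Take $x=ju_s+y$ with $j>j_0$ and $\|y\|\le\varepsilon$. By (2.1) and linear independence, the Gaussian term and the other row of balls contribute at most $Ce^{-cj}$ to $\int K(t-x)f_0(t)\,dt$. Hence

$$\begin{aligned}j^4\int K(t-x)[g_s(t)-g_s(x)]f_0(t)\,dt&\le j^4\sum_{l>-j}\frac{\kappa_l^s(y)}{(j+l)^2}\Big(\frac1{j+l}-\frac1j\Big)+Cj^4e^{-cj}\\&=-\sum_{l>-j}l\,\kappa_l^s(y)\Big(\frac j{j+l}\Big)^3+Cj^4e^{-cj}.\end{aligned}$$

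The last expression does not involve $j_0$. Since $j/(j+l)\le1+|l|$, the exponential bound on $\kappa_l^s$ and (2.11) show that it is at most $-\delta+o(1)$ as $j\to\infty$, uniformly in $y$. Choose $j_0$ so large that it is negative for all $j>j_0$ and both $s$, and that $T_1\cap T_2=\emptyset$.

Then $Qg_s\le g_s$ on $T_s$. The same inequality holds outside $T_s$, where $g_s$ takes its maximum value. So $g_s(\xi_p)$ is a nonnegative supermartingale. Its maximal inequality gives

$$P_x(\xi_p\notin T_s\text{ for some }p)\le j_0/j\le1/3\qquad(x\in S_{ju_s,\varepsilon},\ j\ge3j_0).\tag{2.12}$$

Define

$$m(x)=P_x(\xi_p\in T_1\text{ for all large }p),$$

and let $Y$ be Bernoulli with mean $m(X)$ given $X$. By (2.12), for $j\ge3j_0$ we have $m\ge2/3$ on $S_{ju_1,\varepsilon}$ and $m\le1/3$ on $S_{ju_2,\varepsilon}$. So $m$ is not a.e. constant.

The Markov property gives $Qm=m$, which means that $b_1\equiv0$ and $B(1)=0$. Also $V_n(1)\to0$ by dominated convergence. Theorem 1 now gives $J_n(1)\to0$ in probability. ∎
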